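# A Central Limit Theorem for the Translation-Invariant Information Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** For jointly Gaussian variables, optimal information bottleneck (IB) coarsenings compose, and $b(\beta)=\beta/(\beta-1)$ multiplies like the rescaling factor of a renormalization group (RG). This manuscript asks where repeated IB coarsening takes a problem which is not Gaussian. We answer in the translation-invariant setting: $Y=X+N$ in $\mathbb R^d$, the input is flat, and the posteriors of each coarsening are translates of one law. Any finite number of such steps is exactly optimal, among all encoders, for a suitable normalizable input. Suppose that the noise has finite entropy and a finite moment of some positive order, and that the trade-off parameters stay in a compact subset of $(1,\infty)$. Then the noise, centered and divided by the square root of the accumulated $b$, converges to a Gaussian. This holds even for Cauchy and other stable noises. The composition law itself fails, by an amount which we compute asymptotically. For noise of finite variance and Fisher information, one strong compression discards more relevant information than many weak ones with the same total $b$, and the excess tends to the relative entropy of the noise from its Gaussian fit. For $\alpha$-stable noise, the loss grows as $(d/\alpha)\log b$ in one step, but as $(d/2)\log b$ in repeated steps of fixed size.

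## I. INTRODUCTION

Much of the explanatory power of the renormalization group lies in its fixed points. Once a coarsening operation can be repeated, one can ask which models reproduce themselves and which microscopic details are forgotten on the way to them. The simplest example is the summation of independent random variables, whose fixed points are the stable laws [1]. There, a distribution of finite variance flows to a Gaussian, while a sufficiently heavy power-law tail survives and sets an anomalous exponent.

The information bottleneck [2] offers a different way to coarsen. Given an input $X$ and a relevance variable $Y$, it selects a stochastic encoding $T$ of $X$ which minimizes

$$I(X;T)-\beta I(T;Y),\qquad \beta>1. \tag{1}$$

For jointly Gaussian variables (GIB), the solution is explicit [3]. Kline and Palmer [4] showed that these solutions form a semigroup. Compressing at $\beta_1$, and then compressing the result at $\beta_2$, is optimal at a value $\beta_2\circ\beta_1$ determined by

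$$b(\beta_2\circ\beta_1)=b(\beta_2)\,b(\beta_1),\qquad b(\beta)=\frac{\beta}{\beta-1}. \tag{2}$$

They compared $b$ to a length-rescaling factor, and asked whether other IB problems have a semigroup structure. Here we ask a different question. IB can be iterated whether or not its solutions compose, and so it always defines a flow of models. What are the fixed points of this flow, and what do they attract?

To our knowledge, this has not been studied. Work relating IB to real-space RG identifies relevant operators through a compression problem [5], but does not treat the IB problem itself as the object which flows. Multi-layer and scalable versions of IB concern the rates which several layers can achieve jointly [6]. Closest to our heavy-tailed results, Park, Fahs and Assaad [7] recently found the best linear encoder with stable noise for a scalar $\alpha$-stable pair. It loses $\alpha^{-1}\log b$ nats of relevant information, and they proved that it is not IB-optimal when $\alpha<2$.

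We study additive noise with a flat input, where IB becomes a transformation of the noise law. We never need to solve this transformation. To begin, we show that $b$ has an exact meaning for non-Gaussian noise: one step multiplies the covariance by at most $b$, and the inverse Fisher information by at least $b$. Next, we prove a central limit theorem for noise with finite entropy and some finite moment, when the $\beta$ values stay away from $1$ and $\infty$. The limit is Gaussian even when the variance is infinite, so GIB describes the late stages of all these flows. Finally, we measure the failure of Eq. (2) for noise of finite variance and Fisher information, and for stable noise.

Several tools are borrowed. Viewing an encoder as a mixture of posteriors goes back to Witsenhausen and Wyner [8]. The stability of an IB solution against refinement is known to involve strong data processing and maximal correlation [9]. Fisher information was used as a Lyapunov function for ordinary sums in Refs. [10], and our compactness estimate follows Lions and Toscani [11].

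## II. INFORMATION BOTTLENECK AS A TRANSFORMATION OF THE NOISE

We write $h(A)$ for the differential entropy of a random vector $A$ with density $f$, and $\Sigma(A)$ for its covariance. Its Fisher information matrix $J(A)=4\int\nabla\sqrt f\,(\nabla\sqrt f)^T$ is finite when $\sqrt f$ lies in the Sobolev space $H^1$. A hat denotes an independent copy, and $\preceq$ is the order of positive semidefinite matrices.

### A. The translation-invariant problem

One GIB step sends each eigenvalue $\lambda$ of $\Sigma_X^{-1}\Sigma_{X|Y}$ to $\min\{b\lambda,1\}$ [4]. Thus $\lambda$ behaves like a relevant coupling, and a nontrivial fixed point must be sought at $\lambda\to0$. For $Y=X+N$, this is the limit in which the input is much wider than the noise.

Call a noise $N\in\mathbb R^d$ *admissible* if it has a density, $h(N)$ is finite, and $\mathbb E|N|^\delta<\infty$ for some $\delta\in(0,1]$. Define

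$$F_\beta(M)=\beta h(M+N)-h(M) \tag{3}$$

for those $M$, independent of $N$, for which both entropies are finite. Let $X$ be such a vector and let $Y=X+N$. Every encoder with $I(X;T)<\infty$ satisfies

$$I(X;T)-\beta I(T;Y)=\int F_\beta(X\mid T=t)\,dP(t)-F_\beta(X). \tag{4}$$

An encoder is therefore optimal if all its posteriors minimize $F_\beta$. Since $F_\beta$ is invariant under translations, this happens whenever $X=T+M$, with $M$ a minimizer independent of $T$. The new problem is then $Y=T+N'$, where $N'=M+N$. It has the same form as the old one.

Accordingly, a *cascade* with parameters $\beta_1,\beta_2,\dots$ is a sequence

$$N_n=N_{n-1}+M_n,\qquad B_n=b(\beta_1)\cdots b(\beta_n), \tag{5}$$

where $N_0$ is admissible, $N_0,M_1,M_2,\dots$ are independent, and $M_n$ minimizes $F_{\beta_n}$ for the noise $N_{n-1}$. We do not assume that minimizers are unique. All results hold for every choice.

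A flat input is unchanged by convolution, so it formally admits every step. No improper distribution is needed, however. Fix a depth $n$, let $X_n$ be an independent Gaussian, and set $X_{k-1}=X_k+M_k$ and $Y=X_0+N_0$. Then $Y=X_k+N_k$ for each $k$. By Eq. (4), every step of

$$Y\leftrightarrow X_0\xrightarrow{\beta_1}X_1\xrightarrow{\beta_2}\cdots\xrightarrow{\beta_n}X_n$$

is a global minimizer of Eq. (1). As $X_n$ is made wider, its distance from $X_0$ in total variation tends to zero. The relevant information lost along the chain does not depend on this width:

$$\Lambda_n=I(X_0;Y)-I(X_n;Y)=h(N_n)-h(N_0). \tag{6}$$

### B. What does $b$ measure when the noise is not Gaussian?

**Theorem 1.** *Let $N$ be admissible and $\beta>1$. Then $F_\beta$ has a minimizer. For any minimizer $M$, the noise $N'=M+N$ is admissible, and*

$$\Sigma(N')\preceq b\,\Sigma(N),\qquad J(N')\preceq b^{-1}J(N), \tag{7}$$

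*each whenever its right side is finite. The second relation is an equality if and only if $N$ is Gaussian. In any cascade, $J(N_n)$ is finite for $n\ge2$.*

Existence is proved in Appendix A, and the last assertion in Appendix B. The two inequalities come from two ways of perturbing $M$.

First, we split $M$. Applying Eq. (4) to $X=M$ gives $\beta I(U;N')\le I(U;M)$ for every encoding $U$ of $M$. Let $\mu$ be the law of $M$, let $f$ be the density of $N$, and let $p$ be a probability measure with $w=dp/d\mu$ bounded. Take $U$ binary, with $P(U=1|M)=\epsilon w(M)$. Then

$$I(U;M)=\epsilon D(p\|\mu)+O(\epsilon^2),\qquad I(U;N')\ge\epsilon D(p*f\|\mu*f),$$

where $D$ is relative entropy. Hence $\beta D(p*f\|\mu*f)\le D(p\|\mu)$.

We use this in its dual form [12]. For bounded $g$, let $\bar g(m)=\mathbb E\,g(m+N)$, and choose $dp\propto e^{\beta\bar g}d\mu$. The Gibbs variational principle gives

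$$\log\mathbb E\,e^{\beta\bar g(M)}=\beta\,\mathbb E_p\bar g-D(p\|\mu)\le\beta\big[\mathbb E_{p*f}\,g-D(p*f\|\mu*f)\big]\le\beta\log\mathbb E\,e^{g(N')}. \tag{8}$$

At second order in $g$, this reads $\operatorname{Var}\bar g(M)\le\beta^{-1}\operatorname{Var}g(N')$. By the law of total variance, an equivalent form is

$$\operatorname{Var}g(N')\le b\,\mathbb E\operatorname{Var}\big(g(N')\mid M\big)=\frac b2\,\mathbb E\,|g(M+N)-g(M+\hat N)|^2. \tag{9}$$

Clipping and monotone convergence extend Eq. (9) to unbounded $g$. Linear $g$ gives the first half of Eq. (7). Now define

$$\psi_A(\omega)=1-|\mathbb E\,e^{i\omega\cdot A}|^2=\mathbb E\big[1-\cos\omega\cdot(A-\hat A)\big].$$

Adding Eq. (9) for a sine and a cosine gives

$$\psi_{N'}=\psi_N+(1-\psi_N)\,\psi_M\le b\,\psi_N. \tag{10}$$

The moment $\mathbb E|A-\hat A|^\delta$ is a constant multiple of $\int\psi_A(\omega)|\omega|^{-d-\delta}d\omega$. Therefore $N'$ is admissible with the same $\delta$.

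Second, we blur $M$. Let $\sigma$ be an independent fair sign, fix a vector $v$, and write $j_t(A)=h(A+t\sigma v)-h(A)$. Comparing $M$ with $M+t\sigma v$ gives $j_t(M)\le\beta j_t(N')$. Appendix B shows that $j_t(A)/t^2\to\frac12v^TJ(A)v$, and that $J(A)$ is finite if this ratio is bounded for every $v$. When $J(N)$ is finite, so is $J(N')$, and hence

$$J(M)\preceq\beta J(N'). \tag{11}$$

The Blachman–Stam inequality [13] states that, for independent vectors of finite Fisher information and $0<u<1$,

$$J(M+N)\preceq u^2J(M)+(1-u)^2J(N), \tag{12}$$

with equality only if both are Gaussian (Appendix B). Take $u=1/\beta$, so that $1-u=1/b$. Equation (11) then gives

$$J(N')\preceq uJ(N')+(1-u)^2J(N),$$

which is the second half of Eq. (7). Equality there forces equality in Eq. (12), so $N$ is Gaussian. Conversely, for Gaussian $N$ the Cramér–Rao bound gives

$$b\,\Sigma(N)\preceq J(N')^{-1}\preceq\Sigma(N')\preceq b\,\Sigma(N).$$

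All these relations are then equalities, and $N'$ is Gaussian with covariance $b\,\Sigma(N)$, as in GIB.

## III. THE FLOW CONVERGES TO A GAUSSIAN FIXED POINT

**Theorem 2.** *Let $N_0$ be admissible, and consider any cascade with $1<\beta_-\le\beta_n\le\beta_+<\infty$. Let $c_n$ be a vector of coordinatewise medians of $N_n$. There is a positive definite matrix $\Sigma_*$ such that*

$$Z_n=\frac{N_n-c_n}{\sqrt{B_n}}\longrightarrow\mathcal N(0,\Sigma_*)$$

*in total variation. The entropy and Fisher information of $Z_n$ converge to those of the limit. For $n\ge2$, the matrices $J(Z_n)^{-1}$ increase to $\Sigma_*$. If $N_0$ has finite variance, the matrices $\Sigma(Z_n)$ decrease to $\Sigma_*$.*

Although $N_n$ is a sum of independent terms, the classical limit theorems do not apply. The scales grow geometrically, so the last term is never negligible, and such sums generally have non-Gaussian limits. Here it is optimality which forces the limit to be Gaussian.

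### A. Optimal coarsening does not reproduce heavy tails

For finite variance, Eq. (7) already shows that $Z_n$ is tight. For Cauchy noise, Eq. (10) only bounds the width of $N_n$ by a multiple of $B_n$, and we need $\sqrt{B_n}$. The improvement comes from the nonlinear content of Eq. (8).

Restrict attention to one coordinate, and set $q=P(|N|\le r/2)$. Take $g=s\,\mathbf 1\{|y|>r/2\}$ with $s\ge0$. Since $\bar g(m)\ge sq$ for $|m|>r$, Eq. (8) gives

$$P(|M|>r)\le e^{-\beta sq}\big[1+e^sP(|N'|>r/2)\big]^\beta.$$

Suppose $q>0$, and let $e^{-s}$ tend to $P(|N'|>r/2)$. We find

$$P(|M|>r)\le2^\beta\,P(|N'|>r/2)^{\beta q}. \tag{13}$$

At large $r$ the exponent exceeds one. The variable added by IB thus has a much lighter tail than the noise. Appendix C iterates this observation and proves

$$\sup_n\mathbb E|Z_n|^{\delta/2}<\infty. \tag{14}$$

### B. Fisher information identifies the limit

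We use the following compactness property, proved in Appendix B. Suppose that each member of a tight sequence is a sum of two independent vectors, whose Fisher informations are uniformly bounded. Then the square roots of the densities are precompact in $H^1$. For such a sequence, convergence in law implies convergence in total variation and of Fisher information.

By Theorem 1, $J(Z_n)=B_nJ(N_n)$ is finite and nonincreasing for $n\ge2$. Call its limit $J_*$. Write

$$\sqrt{b(\beta_{n+1})}\,Z_{n+1}=Z_n+W_n,$$

where $W_n$ is a translate of $M_{n+1}/\sqrt{B_n}$. It is independent of $Z_n$, and tight by Eq. (14). Equation (11) gives

$$J(W_n)\preceq(\beta_{n+1}-1)\,J(Z_{n+1}).$$

The compactness property therefore applies to $Z_n$, $n\ge3$.

From any subsequence, extract a further one along which $\beta_{n+1}\to\beta$, and $Z_n\to Z$ and $W_n\to W$ in law. Take $Z$ and $W$ independent, so that $Z_{n+1}\to(Z+W)/\sqrt{b(\beta)}$. Put $u=1/\beta$. Compactness gives the first two relations below, and lower semicontinuity of Fisher information gives the third:

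$$J(Z)=J_*,\qquad J(Z+W)=(1-u)J_*,\qquad J(W)\preceq(\beta-1)J_*.$$

It follows that

$$u^2J(W)+(1-u)^2J(Z)\preceq\big[u(1-u)+(1-u)^2\big]J_*=J(Z+W).$$

Thus Eq. (12) is saturated, and $Z$ is Gaussian. Its coordinates have median zero, and its covariance is $\Sigma_*=J_*^{-1}$. This limit does not depend on the subsequence, so the square roots of the densities converge in $H^1$ along the whole sequence.

Together with Eq. (14), this implies convergence of the entropy (Appendix B). If $N_0$ has finite variance, then $|Z_n|^2$ is uniformly integrable (Appendix D). Hence $\Sigma(Z_n)\to\Sigma_*$, monotonically by Eq. (7). This proves Theorem 2.

## IV. CONSEQUENCES FOR THE RENORMALIZATION GROUP ANALOGY

### A. Every admissible fixed point is Gaussian

Call $N$ a fixed point if some optimal step produces a noise with the law of $AN+c$, for an invertible matrix $A$. Applying an invertible linear map to both $M$ and $N$ changes $F_\beta$ by a constant. Repeating the step therefore gives a cascade in which every $N_n$ is an affine image of $N$. By Theorem 2, affine images of $N$ converge to a nondegenerate Gaussian. The convergence of types theorem [14] states that such a limit is itself an invertible affine image of $N$. Hence every admissible fixed point is Gaussian. In particular, stable laws with $\alpha<2$ are fixed under summation but not under IB.

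When the variance and Fisher information are finite, the flow also has an analogue of a $c$-function. The affine invariant $\log\det[\Sigma(N)J(N)]$ is nonnegative and vanishes only for Gaussians. By Theorem 1, it strictly decreases at every step from a non-Gaussian noise, whatever the value of $\beta$.

### B. One large step differs from many small ones

For Gaussian noise, the loss in Eq. (6) is exactly $\frac d2\log B_n$, however the total factor is divided into steps. Under the hypotheses of Theorem 2,

$$\Lambda_n=\frac d2\log B_n+\frac12\log\det(2\pi e\,\Sigma_*)-h(N_0)+o(1). \tag{15}$$

The coefficient of the logarithm is universal. The next result shows how the loss depends on the size of the steps. Let

$$D_0=\frac12\log\det\big(2\pi e\,\Sigma(N_0)\big)-h(N_0)$$

be the relative entropy of $N_0$ from the Gaussian with the same mean and covariance.

**Theorem 3.** *Let $N_0$ be admissible.*

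*(a) Suppose that $N_0$ has finite variance and finite Fisher information. For every $\epsilon>0$ there is a $\beta_0$ such that every cascade with all $\beta_k\ge\beta_0$ satisfies*

$$\Big|\Lambda_n-\frac d2\log B_n\Big|\le\epsilon\quad\text{for all }n.$$

*(b) Suppose that $N_0$ has finite variance. A single step with $b(\beta)=B\to\infty$ loses*

$$\Lambda_1=\frac d2\log B+D_0+o(1).$$

*(c) Suppose that $N_0$ is $\alpha$-stable, $0<\alpha<2$. A single step with $b(\beta)=B\to\infty$ loses*

$$\Lambda_1=\frac d\alpha\log B+O(1).$$

Part (a) is proved in Appendix D, and the others in Appendix E. A cascade and a single step can be realized on the same normalizable input. One simply adds an independent copy of the single-step minimizer to the variable $X_n$ of Sec. II A.

Parts (a) and (b) show that the composition law fails for every non-Gaussian noise of finite variance and Fisher information. The limiting discrepancy is exactly $D_0$. For Laplace noise on the line, it is $\frac12\log(\pi/e)$ nats. The cascade does not beat the single step on the objective (1), since it pays for the extra relevant information by compressing less.

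For stable noise, the discrepancy reaches the exponent. With scalar Cauchy noise, one step loses $\log B+O(1)$, while repeated steps at any fixed $\beta$ lose $\frac12\log B+O(1)$. Thus the coefficient $1/\alpha$ found for linear encoders in Ref. [7] also governs the true optimum of a single strong compression in our setting. It does not survive iteration.

## V. CONCLUSION

In the translation-invariant setting, GIB attracts every admissible noise under steps with $\beta$ bounded away from $1$ and $\infty$. The factor $b(\beta)$, originally read off from the Gaussian solution, is the correct asymptotic rescaling factor for all these flows.

Several questions remain. We have not obtained a rate of convergence, and we do not know whether the moment assumption can be removed. Our cascades use one posterior shape at each step. When $F_\beta$ has several minimizers, an encoder could mix them, and the resulting problem need not have additive noise. Finally, our normalizable inputs are adapted to the cascade. We make no claim about indefinite iteration from an arbitrary fixed input, whose finite width must eventually be felt.

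## APPENDIX A: EXISTENCE OF AN OPTIMAL STEP

We have

$$F_\beta(M)=(\beta-1)h(N)+(\beta-1)I(M;M+N)+I(N;M+N). \tag{A1}$$

Conversely, suppose both informations are finite. Then $M$ has a density $f_M$, since almost every translate $M+z$ is absolutely continuous with respect to $N'=M+N$. The information densities $\log f(N)-\log f_{N'}(N')$ and $\log f_M(M)-\log f_{N'}(N')$ are integrable, so $h(N')$ and $h(M)$ are finite.

We may therefore minimize the right side of Eq. (A1) over all laws. It is bounded below, and finite at $M=\hat N$. It is also lower semicontinuous under weak convergence, because mutual information is. Only tightness remains to be shown.

Let $F_\beta(M)\le\inf F_\beta+\epsilon$, and translate $M$ so that its coordinates have median zero. For $U=\mathbf 1\{M_i>a\}$, Eq. (4) gives $\beta I(U;N')\le H(U)+\epsilon$, that is,

$$(\beta-1)H(U)\le\beta H(U|N')+\epsilon.$$

The guess $\mathbf 1\{N'_i>a\}$ fails only when $a$ lies between $M_i$ and $M_i+N_i$. Averaging over $a\in[0,r]$, we find an $a$ for which the error probability is at most $\kappa(r)=\mathbb E\min\{1,|N|/r\}$. Let $H_2$ be the binary entropy. Once $\kappa(r)\le\frac12$, Fano's inequality and $P(M_i>r)\le P(U=1)\le\frac12$ give

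$$(\beta-1)H_2\big(P(M_i>r)\big)\le\beta H_2(\kappa(r))+\epsilon.$$

The left tail is treated in the same way. Since $\kappa(r)\to0$, a centered minimizing sequence is tight, and any weak limit point is a minimizer.

## APPENDIX B: PROPERTIES OF FISHER INFORMATION

### 1. Small translations

Let $f$ be the density of $A$, and set $f_\pm=f(\cdot\pm tv)$. The quantity $j_t(A)=I(\sigma;A+t\sigma v)$ is the Jensen–Shannon divergence of $f_+$ and $f_-$. Thus

$$j_t(A)=\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\,w(f_+/f_-),\qquad w(s)=\frac{s\log\frac{2s}{1+s}+\log\frac2{1+s}}{2(\sqrt s-1)^2}.$$

The function $w$ extends to a positive continuous function on $[0,\infty]$, with $w(1)=\frac12$. If $j_t=O(t^2)$ for every $v$, the difference quotients of $\sqrt f$ are bounded in $L^2$, so $J(A)$ is finite.

If $J(A)$ is finite, then $(\sqrt{f_+}-\sqrt{f_-})/t\to2\partial_v\sqrt f$ in $L^2$. This limit vanishes almost everywhere on $\{f=0\}$, while $f_+/f_-\to1$ locally in measure on $\{f>0\}$. Hence $j_t(A)/t^2\to\frac12v^TJ(A)v$.

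### 2. Two steps give finite Fisher information

Suppose the density $f$ of $N$ is lower semicontinuous. Then there is a $\chi\in C_c^\infty$ with $\chi^2\le f$ and $\int\chi^2=1-\epsilon$, where $\epsilon<1/\beta$. Regard $N$ as a mixture with components proportional to $\chi^2$ and $f-\chi^2$. The first has finite Fisher information. Revealing the component and using data processing gives

$$j_t(N')\le O(t^2)+\epsilon\,j_t(M)\le O(t^2)+\epsilon\beta\,j_t(N').$$

Therefore $J(N')$ is finite. The density of $N_1$ is the increasing limit of the continuous functions $\min\{f_{N_0},k\}*f_{M_1}$, so it is lower semicontinuous. Thus $J(N_2)$ is finite, and Eq. (7) covers all later steps.

### 3. Equality in the Blachman–Stam inequality

This is classical [13]. We include an argument which allows the densities to vanish. With scores $\rho=-\nabla f/f$, Eq. (12) follows from

$$\rho_{M+N}(M+N)=\mathbb E\big[u\rho_M(M)+(1-u)\rho_N(N)\mid M+N\big].$$

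Equality means that the conditional expectation can be dropped. Comparing the points $(m+x,z)$ and $(m,z+x)$ then gives

$$u[\rho_M(m+x)-\rho_M(m)]=(1-u)[\rho_N(z+x)-\rho_N(z)]$$

for almost every $(x,m,z)$ at which the four densities are positive.

A set of positive measure, together with any two sufficiently small translates of it, has an intersection of positive measure. So, for almost every small $x$, the difference $\rho_N(z+x)-\rho_N(z)$ is a function $\ell(x)$ alone. Moreover $\ell(x+y)=\ell(x)+\ell(y)$ almost everywhere near zero. Being measurable, $\ell$ is linear there, and we extend it linearly.

On each small ball we now have $\nabla\sqrt{f_N}=-\frac12(\ell(z)+\text{const})\sqrt{f_N}$. A solution of this linear equation is smooth, and is either identically zero or nowhere zero. By connectedness, $f_N$ is positive everywhere and $\log f_N$ has constant Hessian. Thus $N$ is Gaussian, and by symmetry so is $M$.

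### 4. Compactness

Let $f=f_1*f_2$, let primes denote derivatives in one coordinate, and let $J_1,J_2$ be the Fisher informations in that coordinate. First convolve each factor with a small Gaussian, which does not increase $J_1$ or $J_2$. Cauchy–Schwarz applied to $f''=f_1'*f_2'$ gives $\int(f'')^2/f\le J_1J_2$, as in Ref. [11].

For $g=f+\epsilon$, integration by parts gives $\int g''(g')^2/g^2=\frac23\int(g')^4/g^3$. Therefore

$$\int\big[(\sqrt g)''\big]^2=\frac14\int\frac{(g'')^2}{g}-\frac5{48}\int\frac{(g')^4}{g^3}\le\frac14J_1J_2.$$

The bound persists as $\epsilon$ and the smoothing are removed. Pure second derivatives control mixed ones in $L^2$, so the square roots in Sec. III B are bounded in $H^2$. Tightness and Rellich's theorem make them precompact in $L^2$, and interpolation makes them precompact in $H^1$.

### 5. Convergence of entropy

Suppose that $\sqrt{f_n}\to\sqrt f$ in $H^1$, with bounded moments of order $\delta/2$. For small $\epsilon>0$, Sobolev embedding gives $f_n\to f$ in $L^{1+\epsilon}$. With $\zeta=(1+|x|)^{\delta/4}$, Cauchy–Schwarz gives $\int|f_n-f|\zeta\to0$. For small $\epsilon$, Hölder's inequality then gives

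$$\int|f_n-f|^{1-\epsilon}\le\Big(\int|f_n-f|\,\zeta\Big)^{1-\epsilon}\Big(\int\zeta^{-(1-\epsilon)/\epsilon}\Big)^\epsilon\to0.$$

Since $|s\log s|\le C(s^{1-\epsilon}+s^{1+\epsilon})$, the entropies converge by generalized dominated convergence.

## APPENDIX C: TIGHTNESS WITHOUT A VARIANCE

We prove Eq. (14) one coordinate at a time. Only Eqs. (10) and (13) are used, and they hold for each coordinate, after any common rescaling and any translations of $M$ and $N$. We also need two standard facts about scalar variables:

$$\psi_A(k\omega)\le k^2\psi_A(\omega)\quad(k\in\mathbb N),\qquad P(|A-\operatorname{med}A|>r)\le4\sup_{|\omega|\le2/r}\psi_A(\omega). \tag{C1}$$

The second combines symmetrization with the truncation inequality for characteristic functions.

### 1. One step

Set $p=(1+\beta_-)/2$ and $\eta=(p-1)/(2p)$. Constants in this subsection depend only on $\delta$ and $\beta_\pm$. We claim that there are $a_*>0$ and $C_1$ with the following property. If $0<\tau\le a\le a_*$ and

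$$\psi_N(\omega)\le a\omega^2+\tau|\omega|^\delta\qquad(|\omega|\le1), \tag{C2}$$

then

$$\psi_{N'}(\omega)\le b(a+\tau)\omega^2+(\tau+C_1a^{1+\eta})|\omega|^\delta\qquad(|\omega|\le1). \tag{C3}$$

The gain over Eq. (10) is that the coefficient of $|\omega|^\delta$ is not multiplied by $b$.

By Eq. (C1), the hypothesis implies

$$\psi_N(\omega)\le8a(\omega^2+|\omega|^\delta)\qquad\text{for all }\omega. \tag{C4}$$

Also $\psi_M\le\psi_{N'}\le b\psi_N$. After translating $M$ and $N$ to have median zero, the tails of $M$, $N$ and $N'$ are thus all at most $Ca(r^{-2}+r^{-\delta})$.

Put $r_0=a^{\eta/2}$. For $r\ge r_0/2$, the probability $q$ in Eq. (13) is at least $1-Ca^{1-\eta}$. Hence $\beta q\ge p$ if $a_*$ is small. With $\Delta=M-\hat M$, we obtain

$$P(|\Delta|>r)\le2P(|M|>r/2)\le Ca^p(r^{-2p}+r^{-\delta p})\qquad(r\ge r_0).$$

Because $p>1$, integrating this tail gives

$$\mathbb E\big[|\Delta|^\delta;\,|\Delta|>r_0\big]\le Ca^pr_0^{-2p}=Ca^{(p+1)/2}\le Ca^{1+\eta}.$$

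For the remaining part, use $x^2/2\le(1+r_0^2)(1-\cos x)$ on $|x|\le r_0$, followed by Eq. (10):

$$\mathbb E\big[\Delta^2/2;\,|\Delta|\le r_0\big]\le(1+a^\eta)\psi_M(1)\le(1+a^\eta)\frac{(b-1)(a+\tau)}{1-2a}\le(b-1)(a+\tau)+Ca^{1+\eta}.$$

In $\psi_M(\omega)=\mathbb E[1-\cos\omega\Delta]$, bound $1-\cos x$ by $x^2/2$ on $\{|\Delta|\le r_0\}$, and by $2|x|^\delta$ elsewhere. For $|\omega|\le1$, this yields

$$\psi_M(\omega)\le(b-1)(a+\tau)\omega^2+C_1a^{1+\eta}|\omega|^\delta.$$

Since $\psi_{N'}\le\psi_N+\psi_M$, Eq. (C3) follows.

### 2. Iteration

Let $b_*=b(\beta_+)>1$. Choose $\theta\in(0,1)$ with $\theta^{1+\eta}>b_*^{-\delta/2}$. Then choose $K$ so large that

$$b_*^{-\delta/2}(K+C_1)\le\theta^{1+\eta}K.$$

Take $a_0\le a_*$ so small that $Ka_0^\eta\le1$ and $\theta(1+Ka_0^\eta)<1$, and define

$$\tau_n=Ka_n^{1+\eta},\qquad a_{n+1}=\theta(a_n+\tau_n),\qquad s_n=s_0\sqrt{\theta^n/B_n}.$$

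The sequence $a_n$ decreases geometrically. Hence $\tau_n\le a_n$ and $\sum a_n^\eta<\infty$, which in turn gives $a_n\le C\theta^n$.

We claim that $s_nN_n$ satisfies Eq. (C2) with coefficients $(a_n,\tau_n)$. For $n=0$ this holds once $s_0$ is small, because

$$\psi_{s_0N_0}(\omega)\le2s_0^\delta\,\mathbb E|N_0-\hat N_0|^\delta\,|\omega|^\delta.$$

Suppose it holds at $n$. Evaluating Eq. (C3) at the frequency $\omega\sqrt{\theta/b(\beta_{n+1})}$ gives

$$\psi_{s_{n+1}N_{n+1}}(\omega)\le a_{n+1}\omega^2+b_*^{-\delta/2}(K+C_1)a_n^{1+\eta}|\omega|^\delta.$$

The last coefficient is at most $K(\theta a_n)^{1+\eta}\le\tau_{n+1}$, which completes the induction.

Finally, Eq. (C4) and $a_n\le C\theta^n$ give $\psi_{Z_n}(\omega)\le C'(\omega^2+|\omega|^\delta)$, uniformly in $n$. By Eq. (C1), $P(|Z_n|>r)\le C''r^{-\delta}$ for $r\ge1$. This proves Eq. (14).

## APPENDIX D: FINITE VARIANCE AND MANY WEAK STEPS

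Assume that $N_0$ has finite variance, and center $N_0$ and each $M_n$ at its mean. Write $\Sigma_n=\Sigma(N_n)$, $J_n=J(N_n)$ and $S_n=M_1+\dots+M_n$.

### 1. Uniform integrability

We show that $|N_n|^2/B_n$ and $\beta_n|M_n|^2/B_n$ are uniformly integrable, over all $n$ and all cascades starting from $N_0$. Iterating Eq. (9), applied to translates of $g$, gives

$$\operatorname{Var}g(N_n)\le\frac{B_n}2\,\mathbb E\,|g(N_0+S_n)-g(\hat N_0+S_n)|^2.$$

Let $Z$ be one coordinate of $N_n/\sqrt{B_n}$. Write $Z=g_1+g_2$, where $g_1$ is $Z$ clipped to $[-r,r]$. As a function of $N_n$, the remainder $g_2$ is $B_n^{-1/2}$-Lipschitz, and it vanishes when $|Z|\le r$. Thus

$$\operatorname{Var}g_2\le\tfrac12\,\mathbb E\big[|N_0-\hat N_0|^2;\,E\big]$$

for an event $E$ of probability at most $2\operatorname{tr}\Sigma_0/r^2$. This tends to zero uniformly as $r\to\infty$. Since $Z=(g_1-\mathbb Eg_1)+(g_2-\mathbb Eg_2)$, the first claim follows. Centering at medians changes $Z$ by a bounded amount, so the claim also holds for $|Z_n|^2$.

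The corresponding coordinate of $\sqrt{\beta_n/B_n}\,M_n$ is

$$\sqrt{\beta_n}\,\mathbb E[Z|M_n]=\sqrt{\beta_n}\,(\bar g_1-\mathbb Eg_1)+\sqrt{\beta_n}\,(\bar g_2-\mathbb Eg_2).$$

By Eq. (9), the second term has variance at most $\operatorname{Var}g_2$. By Eq. (8) and Hoeffding's lemma, the first has moment generating function at most $e^{s^2r^2/2}$. This proves the second claim.

### 2. A single weak step

Now assume also that $J_0$ is finite. Fix $L>1$, suppose that all $\beta_k\ge\beta_0\ge2$, and call step $k$ *early* if $B_{k-1}\le L$. We claim that, uniformly over early steps as $\beta_0\to\infty$,

$$\beta_k\big[h(N_k)-h(N_{k-1})\big]=\frac d2+o(1),\qquad\beta_k\Sigma(M_k)=J_{k-1}^{-1}+o(1). \tag{D1}$$

It suffices to find, in any sequence of early steps with $\beta\to\infty$, a subsequence along which this holds. We drop indices and write $N=N_0+S$, $W=\sqrt\beta\,M$, and $\ell=h(N')-h(N)=I(W;N')$. Since $B_k\le2L$, we may assume that $S\to S_\infty$ and $W\to W_\infty$ in law. Uniform integrability gives $\Sigma(W)\to Q=\Sigma(W_\infty)$.

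Let $N_\infty=N_0+S_\infty$, with score $\rho$ and Fisher information $J$. The density of $N_0$ and its gradient are integrable, so the density of $N$ and its gradient converge in $L^1$ to those of $N_\infty$. The scores therefore converge in law. Their squares are uniformly integrable, since the scores are conditional expectations of the score of $N_0$. Hence $J(N)\to J$.

For an upper bound on $\ell$, compare $M$ with a Gaussian $G$ of covariance $(\beta J(N))^{-1}$. De Bruijn's identity [15] and the decrease of Fisher information under convolution give $h(N+G)-h(N)\le d/(2\beta)$. Using $F_\beta(M)\le F_\beta(G)$ and the Gaussian upper bound on $h(M)$, we find

$$\beta\ell\le\frac d2+\frac12\log\det\big[J(N)\Sigma(W)\big]. \tag{D2}$$

For a lower bound, use the variational inequality $I(W;N')\ge\mathbb E\,\Phi(W,N')-\log\mathbb E\,e^{\Phi(\hat W,N')}$ with

$$\Phi(w,y)=\beta^{-1/2}\,\big[\chi(w)-\mathbb E\chi(W)\big]\cdot g(y).$$

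Here $\chi$ is a bounded continuous vector field, and $g$ is a smooth vector field of compact support. Since $N'=N+\beta^{-1/2}W$, both terms can be Taylor expanded with errors $O(\beta^{-3/2})$. With $V=\chi(W_\infty)-\mathbb E\chi(W_\infty)$, the result is

$$\liminf\beta\ell\ge\mathbb E\big[V^T\,\mathbb E(g\rho^T)\,W_\infty\big]-\tfrac12\,\mathbb E\big[V^T\,\mathbb E(gg^T)\,V\big].$$

The inner expectations are over $N_\infty$, and we have integrated by parts to replace $\mathbb E\,\partial_jg_i$ with $\mathbb E\,g_i\rho_j$. Now let $g\to\rho$ and $V\to W_\infty$ in $L^2$. Together with Eq. (D2), this gives

$$\tfrac12\operatorname{tr}(JQ)\le\liminf\beta\ell\le\limsup\beta\ell\le\tfrac d2+\tfrac12\log\det(JQ).$$

Since $x\ge1+\log x$, with equality only at $x=1$, we conclude that $Q=J^{-1}$ and $\beta\ell\to d/2$. This proves Eq. (D1).

### 3. Proof of Theorem 3(a)

Over the early steps, $\sum1/\beta_k\le\sum\log b(\beta_k)\le\log2L$. Summing Eq. (D1) gives $\Lambda_k=\frac d2\log B_k+o(1)$, uniformly for early $k$.

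Suppose there is a last early step $n$, so that $B_n>L$. Theorem 1 gives $J_k^{-1}-J_{k-1}^{-1}\succeq\beta_k^{-1}J_{k-1}^{-1}$. Comparing this with the second half of Eq. (D1) and summing, we obtain

$$\Sigma_n-J_n^{-1}\preceq\Sigma_0+o(1).$$

As $J_n\preceq J_0/L$, it follows that

$$\log\det(J_n\Sigma_n)\le\operatorname{tr}\big[J_n(\Sigma_n-J_n^{-1})\big]\le L^{-1}\operatorname{tr}(J_0\Sigma_0)+o(1).$$

Stam's entropy inequality and the Gaussian maximum-entropy bound [15] state that

$$\tfrac12\log\det\big(2\pi e\,J(A)^{-1}\big)\le h(A)\le\tfrac12\log\det\big(2\pi e\,\Sigma(A)\big).$$

By Eq. (7), every number $h(N_m)-\frac d2\log(B_m/B_n)$ with $m\ge n$ lies between these two bounds evaluated at $A=N_n$. Hence

$$\sup_m\Big|\Lambda_m-\frac d2\log B_m\Big|\le\frac{\operatorname{tr}(J_0\Sigma_0)}{2L}+o(1).$$

Choose $L$ large, and then $\beta_0$ large.

## APPENDIX E: ONE STRONG STEP

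Write $N=N_0$, and let $\mathcal P(A)=e^{2h(A)/d}/(2\pi e)$ be the entropy power. For a minimizer $M$, put $\iota=h(M+N)-h(M)\ge0$, so that

$$\frac{F_\beta(M)}{\beta-1}=h(M)+B\iota.$$

Let $\bar N_k$ be a sum of $k$ independent copies of $N$. By data processing, adding each copy raises the entropy by at most $\iota$. This is the Kaimanovich–Vershik inequality [16], $h(M+\bar N_k)\le h(M)+k\iota$. The entropy power inequality [15], $\mathcal P(M+\bar N_k)\ge\mathcal P(M)+\mathcal P(\bar N_k)$, then gives

$$\iota\ge\frac d{2k}\log\Big(1+\frac{\mathcal P(\bar N_k)}{\mathcal P(M)}\Big). \tag{E1}$$

### 1. Finite variance

Let $\nu=(\det\Sigma(N))^{1/d}$, $x=\mathcal P(M)/(B\nu)$, and $\vartheta_k=\mathcal P(\bar N_k)/(k\nu)$. The entropic central limit theorem [10], valid for finite variance and finite entropy, states that $\vartheta_k\to1$.

A Gaussian $G$ of covariance $B\Sigma(N)$ has $h(G+N)-h(G)\le d/(2B)$. Comparing $M$ with $G$ and using Eq. (E1), we obtain

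$$\log x+\frac Bk\log\Big(1+\frac{k\vartheta_k}{Bx}\Big)\le\log x+\frac{2B}d\,\iota\le1.$$

For $k=1$ and $B\ge2$, the left side is at least $\log x+2\log(1+\vartheta_1/(2x))$. Thus $x$ stays in a compact subset of $(0,\infty)$, and $\iota=O(1/B)$.

Any limit point of $x$ as $B\to\infty$ satisfies $\log x+\vartheta_k/x\le1$ for every $k$. Letting $k\to\infty$ forces $x=1$. Therefore

$$h(N')=h(M)+\iota=\frac d2\log(2\pi eB\nu)+o(1),$$

which is part (b).

### 2. Stable noise

Here $\mathcal P(\bar N_k)=k^{2/\alpha}\mathcal P(N)$. The competitor $G=B^{1/\alpha}\hat N$ has $h(G+N)-h(G)=\frac d\alpha\log(1+1/B)$. Set $x=\mathcal P(M)/\mathcal P(G)$. For $B\ge2$, take $k=\lfloor B/2\rfloor\ge B/4$ in Eq. (E1). Then

$$\log x+2\log\Big(1+\frac{4^{-2/\alpha}}x\Big)\le\log x+\frac{2B}d\,\iota\le\frac2\alpha.$$

Again $x$ stays in a compact subset of $(0,\infty)$, and $\iota=O(1/B)$. Hence $h(N')=h(N)+\frac d\alpha\log B+O(1)$, which is part (c).
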